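# How Many Examples Does Private SGD Ever Clip?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private SGD limits the influence of an example by clipping, triggered either by its gradient norm or, as proposed by Fang et al. (2023), by its loss value. Light-tailed gradients are unlikely ever to reach a logarithmic threshold. We drop the tail assumption and ask how large the threshold must be for *most* examples to go through the whole run unclipped.

Let $\tau$ be the normalized training time. For gradient descent on nonnegative $L$-smooth convex losses with initial average loss $F$, we prove that the root mean square of the examples' peak gradient norms is at most $\sqrt{2LF}\,(\frac1\pi\ln\ln\tau+\mathcal O(1))$. The constant $1/\pi$ is optimal. For the test based on loss values, the sharp order is $\tau^{1/10}$. The comparison reverses once clipping acts on the iterates. Gradient clipping can spread from a few examples to all of them, even on convex losses, and needs a threshold of order $\tau^{1/2-o(1)}$. Value clipping needs only $\widetilde\Theta(\tau^{1/6})$.

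## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) is the standard method for training a model on sensitive data (Bassily et al., 2014; Abadi et al., 2016). Its privacy guarantee requires a bound $C$ on the contribution of each example. Gradient clipping (DP-SGD-GC) enforces this bound by measuring individual gradient norms. Value clipping (DP-SGD-VC), introduced by Fang et al. (2023), enforces it from individual loss values, which are cheaper to obtain.

Fang et al. (2023) analyze DP-SGD-GC on unconstrained smooth problems by showing that clipping never occurs. A polylogarithmic threshold achieves this under a light-tail assumption. Without that assumption, their threshold grows by a factor $\sqrt n$, where $n$ is the number of examples. This factor is forced by a single outlier, however, and one may be content to clip a few outliers. What matters to an individual in the dataset is whether *their* example is ever down-weighted. We therefore ask:

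> What fraction of the examples is clipped at least once during training?

At one iterate with small average loss, Markov's inequality shows that few examples exceed the threshold. Over a whole run the examples can take turns, and a union bound loses a factor equal to the number of iterations. We determine the true loss; see Table 1.

Table 1: Worst-case threshold, in units of $\sqrt{LF}$, beyond which 90% of the examples never exceed it. Here $\tau=\eta LT$ for $T$ steps of size $\eta$, and $n\ge\tau$. "†" marks bounds that cover every example.

| Algorithm | Smooth losses | Light tails | Threshold |
|---|---|---|---|
| DP-SGD-GC (Fang et al., 2023)† | Arbitrary | Yes | $\widetilde{\mathcal O}(1)$ |
| DP-GD-GC (Fang et al., 2023)† | Arbitrary | No | $\widetilde{\mathcal O}(\sqrt n)$ |
| Unclipped, gradient test (Theorem 4.1) | Convex | No | $\Theta(\ln\ln\tau)$ |
| Unclipped, value test (Theorem 4.2) | Convex | No | $\Theta(\tau^{1/10})$ |
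| DP-SGD-GC (Theorem 5.1) | Convex generalized linear | No | $\Theta(\ln\ln\tau)$ |
| DP-SGD-GC (Theorem 5.2) | Convex or arbitrary | No | $\tau^{1/2-o(1)}$ |
| DP-SGD-VC (Theorem 5.3) | Convex or arbitrary | No | $\widetilde\Theta(\tau^{1/6})$ |

Our contributions are the following.

- We prove a maximal inequality for individual gradients along gradient descent. It holds for all nonnegative smooth convex losses, in any dimension, and is sharp up to an additive constant. It implies that every such problem can be made free of clipping by reweighting a small fraction of its examples.
- We show that loss values obey a polynomial law, and find its exact exponent.
- We determine the exponents for the two clipped algorithms. Gradient clipping can cause further clipping on a scale that value clipping cannot.

## 2 Related Work

The bias of gradient clipping has been studied by Chen et al. (2020), Song et al. (2021) and Koloskova et al. (2023). Song et al. showed that clipping Huberizes a generalized linear loss, a fact we use, and that a clipped gradient field need not be a gradient field in general. Bu et al. (2023) noted that the loss need not decrease monotonically under clipping. Feldman & Zrnic (2021) track the *sum* over time of an example's squared gradient norms. To our knowledge, the *maximum* over time for a typical example has not been studied.

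For least squares, gradient descent takes powers of a self-adjoint contraction, and our question has classical relatives. These include the Rademacher–Menshov inequality, its extension to superadditive increments (Móricz, 1976), the square-function argument of Stein (1961), the counterexample of Burkholder (1962), and the iterated logarithm in the ergodic criterion of Gaposhkin (1977). Our reduction to dyadic times and our least-squares example follow that tradition. The constant $1/\pi$ also governs the factorization norm of the prefix-sum matrix in private counting (Henzinger et al., 2023), and our Fourier estimate is of the type used by Brezis & Gallouët (1980). Theorem 4.1 shows that the law, including its constant, holds for nonlinear gradients, where no spectral theorem is available.

The length of gradient descent paths was studied by Gupta et al. (2021). Our bound on loss values depends instead on how well these paths can be approximated by polygons.

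## 3 Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithmic factors.

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Throughout, each $f_i$ is nonnegative and $L$-smooth, and $f(w^{(0)})\le F$. We take $T$ steps of size $\eta\le1/L$ and assume $\tau:=\eta LT\ge3$. The dimension is unrestricted. A loss is *generalized linear* if it has the form $\psi_i(\langle a_i,w\rangle)$.

Nonnegativity and smoothness give the weak growth condition (Fang et al., 2023, Lemma 3.2):
$$\|\nabla f_i(w)\|\le\sqrt{2Lf_i(w)}.\tag{1}$$
The two sides of (1) are the scores tested by the two clipping rules. Both are $L$-Lipschitz in $w$. For the right side, this follows from (1) itself.

---
**Algorithm 1** DP-SGD with gradient clipping (GC) or value clipping (VC)

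1. Set $S_i=\|\nabla f_i\|$ for GC, or $S_i=\sqrt{2Lf_i}$ for VC. Set $\tilde g_i=\nabla f_i/\max\{1,S_i/C\}$.
2. For $t=0,\dots,T-1$, put each example in $\mathcal B_t$ independently with probability $B/n$, draw $\xi^{(t)}\sim\mathcal N(0,C^2\sigma^2I)$, and update
$$w^{(t+1)}=w^{(t)}-\frac\eta B\Big(\sum_{i\in\mathcal B_t}\tilde g_i(w^{(t)})+\xi^{(t)}\Big).$$

---

With $v=\frac1n\sum_i\tilde g_i$, the update is $w^{(t+1)}=w^{(t)}-\eta(v(w^{(t)})+\zeta^{(t)})$. Conditionally on the past, $\zeta^{(t)}$ has mean zero and second moment at most
$$\tilde\sigma^2=C^2\Big(\frac{1-B/n}{B}+\frac{d\sigma^2}{B^2}\Big).$$
We always impose the following scale-invariant form of the step-size rule of Fang et al. (2023).

**Assumption 3.1.** $L\eta^2\tilde\sigma^2T\le F$.

**Definition 3.2.** The *clipped fraction* of a run is
$$\Gamma=\tfrac1n\big|\{i:\ S_i(w^{(t)})>C\text{ for some }0\le t\le T\}\big|.$$
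A *hard instance at level $\lambda$* consists of losses and a threshold with $C^2\ge\lambda LF$ such that the run with $B=n$ and $\sigma=0$ has $\Gamma\ge1/8$.

An example counts towards $\Gamma$ even if it is not sampled at the relevant step, which only strengthens the upper bounds. Hard instances also apply to private runs. For any fixed $(\epsilon,\delta)$, replicating all examples makes the full-batch privacy noise arbitrarily small, and the finitely many strict inequalities that witness $\Gamma\ge1/8$ persist with probability tending to one.

## 4 Main Theoretical Results

We begin with unclipped gradient descent, $w^{(t+1)}=w^{(t)}-\eta\nabla f(w^{(t)})$. Define the root-mean-square peaks
$$\mathsf G=\Big(\frac1n\sum_i\max_{t\le T}\|\nabla f_i(w^{(t)})\|^2\Big)^{1/2},\qquad \mathsf V=\Big(\frac1n\sum_i\max_{t\le T}2Lf_i(w^{(t)})\Big)^{1/2}.$$
The fractions of examples that ever fail the two tests are at most $\mathsf G^2/C^2$ and $\mathsf V^2/C^2$. We outline the argument before stating the results.

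---
**Proof sketch:**

- The decrease of $\|\nabla f\|^2$ controls the movement of all individual gradients. Hence only about $\log_2\tau$ geometrically spaced times matter.
- Between two such times, the mean squared change of the individual gradients is at most $2L$ times the decrease of $f$, up to a summable error. A sharp inequality of Rademacher–Menshov type then costs one more logarithm.
- A convex loss on a segment is largest at an endpoint. Peak losses are therefore controlled by polygonal approximations of the path.

---

**Theorem 4.1** (Peak gradients). *For convex losses,*
$$\mathsf G\le\sqrt{2LF}\,\Big(\frac1\pi\ln\min\{n,\ln\tau\}+\mathcal O(1)\Big).$$
*For all $n,T,\eta,L,F$ as in Section 3, some least-squares problem has*
$$\mathsf G\ge\sqrt{2LF}\,\Big(\frac1\pi\ln\min\{n,\ln\tau\}-\mathcal O(1)\Big).$$

By (1), the corresponding bound at a single iterate is $\sqrt{2LF}$. Following each example through the entire run thus costs only an iterated logarithm.

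**Theorem 4.2** (Peak values). *Over convex losses, the worst case of $\mathsf V$ is*
$$\Theta\big(\sqrt{LF}\,\min\{n^{1/2},\tau^{1/10}\}\big).$$
*The lower bound holds for generalized linear losses that are all $\mathcal O(\sqrt{LF})$-Lipschitz and all have initial value $\mathcal O(F)$.*

Bounded gradients are light-tailed, so light tails do not protect the value test.

**Remark 4.1.** Both upper bounds extend to SGD whose noise satisfies Assumption 3.1. By Lemma A.3, with probability at least $1-p$ the noise increases $\mathsf G$ and $\mathsf V$ by at most $\sqrt{LF/p}$.

Theorem 4.1 also shows that every convex problem is close to one on which the no-clipping event of Fang et al. (2023) holds.

**Corollary 4.3.** *Let the losses be convex, $p\in(0,1)$, and $C\ge2\sqrt{LF/p}$. There are weights $\omega_i\in(0,1]$ such that DP-SGD-GC on the losses $\omega_if_i$ clips nothing with probability at least $1-p$. The fraction of weights different from $1$ is at most*
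$$\frac{8LF}{C^2}\Big(\frac1\pi\ln\min\{n,\ln\tau\}+\mathcal O(1)\Big)^2.$$

The weights depend on the data, so the corollary is a structural statement and does not give a private preprocessing step.

## 5 Gradient Clipping versus Value Clipping

We now turn to Algorithm 1, where clipping one example changes the path seen by the others. In this section $p\in(0,1)$, and the lower bounds assume that $\min\{n,\tau\}$ exceeds an absolute constant. For generalized linear models, including linear and logistic regression, the iterated logarithm survives.

**Theorem 5.1** (Generalized linear models). *For convex generalized linear losses, DP-SGD-GC satisfies, with probability at least $1-p$,*
$$\Gamma\le\frac{2LF}{C^2}\Big(\frac1\pi\ln\min\{n,\ln\tau\}+\mathcal O(p^{-1/2})\Big)^2.$$
*This class contains hard instances for GC at level $\Omega(\ln^2\min\{n,\ln\tau\})$, and for VC at level $\Omega(\min\{n,\tau^{1/5}\})$.*

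For general convex losses, gradient clipping can spread.

**Theorem 5.2** (Gradient clipping). *Let $\mu=\min\{n,\tau\}$.*

- *For arbitrary smooth losses, if $C^2\ge192LF\mu/p^2$, then DP-SGD-GC has $\Gamma\le8LF/C^2$ with probability at least $1-p$.*
- *There are convex hard instances at level $\mu\,e^{-\mathcal O(\sqrt{\ln\mu})}$.*

On these instances, Theorem 4.1 shows that unclipped gradient descent takes only a $\mu^{-1+o(1)}$ fraction of the examples above $C$. Nearly all of the clipping is therefore caused by earlier clipping. The mechanism is that heavily clipped examples offer little resistance, so a small group can raise the losses of a much larger one. The larger group then leaves the clipped region while its losses are still high, and does the same to a still larger group.

Value clipping has a Lyapunov function that limits this effect. Put $V=C^2/(2L)$ and
$$\phi_V(u)=\begin{cases}u,&u\le V,\\2\sqrt{Vu}-V,&u>V.\end{cases}\tag{2}$$
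The value-clipped gradient of $f_i$ is exactly $\nabla(\phi_V\circ f_i)$.

**Theorem 5.3** (Value clipping). *Let $\mu=\min\{n,\tau^{1/3}\}$.*

- *For arbitrary smooth losses and every $C$, DP-SGD-VC has $\Gamma\le192LF\mu/(pC^2)$ with probability at least $1-p$.*
- *There are convex hard instances at level $\Omega(\mu/\ln^4\mu)$.*

**Remark 5.1.** For $\tau\ge n$, Theorem 5.2 shows that the factor $\sqrt n$ of Fang et al. (2023, Remark 4.2) is needed, up to $n^{o(1)}$, even to spare 90% of the examples of a convex problem.

**Limitations** Our results count clipped examples in the worst case and do not give new excess-risk rates. For VC on generalized linear models, we only place the exponent of the threshold between $1/10$ and $1/6$.

## 6 Conclusion and Future Work

Along an unclipped convex run, the gradient test is far more stable than the value test. Once the tests act on the iterates, value clipping has the polynomially better worst case. It would be interesting to remove the subpolynomial gaps in Theorems 5.2 and 5.3, to settle value clipping for generalized linear models, and to find the corresponding laws in fixed dimension.

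## Appendix A Lemmas

### A.1 Standard facts

Every convex $L$-smooth function $h$ satisfies
$$\|\nabla h(u)-\nabla h(z)\|^2\le2L\big(h(u)-h(z)-\langle\nabla h(z),u-z\rangle\big).\tag{3}$$
Conversely, finitely many points with prescribed values and gradients that satisfy (3) for all ordered pairs are interpolated by a convex $L$-smooth function (Taylor et al., 2017).

The $N\times N$ matrix $M_{kj}=\mathbf 1\{j\ge k\}$ has singular values $\big(2\sin\frac{(2j-1)\pi}{4N+2}\big)^{-1}$ for $1\le j\le N$; see Henzinger et al. (2023). Since $\sin x\le x$, their sum is at least $\frac N\pi\ln N$. The orthogonal polar factor $U$ of $M$ therefore satisfies
$$\frac1N\sum_{k,j}U_{kj}M_{kj}\ge\frac1\pi\ln N.\tag{4}$$

### A.2 Gradient descent on convex losses

For $Y\in(\mathbb R^d)^n$, let $\|Y\|_n^2=\frac1n\sum_i\|Y_i\|^2$. Continue gradient descent for all $t\ge0$, and write
$$g_t=\nabla f(w^{(t)}),\qquad G_t=(\nabla f_i(w^{(t)}))_{i\le n},\qquad b=\lceil1/(\eta L)\rceil.$$

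**Lemma A.1.** *For convex losses:*

1. *$\|G_{t+1}-G_t\|_n^2\le\eta L(\|g_t\|^2-\|g_{t+1}\|^2)$. In particular, $\|g_t\|$ is nonincreasing.*
2. *$f(w^{(t)})-f(w^{(t+1)})\ge\frac\eta2(\|g_t\|^2+\|g_{t+1}\|^2)$.*
3. *$\sum_{t\ge0}(t+b)\|G_{t+1}-G_t\|_n^2\le4LF$.*

*Proof.* Let $A=\langle g_t-g_{t+1},g_t\rangle$. Adding (3) in both orders and averaging over $i$ gives $\|G_{t+1}-G_t\|_n^2\le\eta LA$. Jensen's inequality then gives $\|g_t-g_{t+1}\|^2\le A$, so
$$\|g_t\|^2-\|g_{t+1}\|^2=2A-\|g_t-g_{t+1}\|^2\ge A.$$
This proves part 1. By (3), the decrease in part 2 is at least $\eta\langle g_{t+1},g_t\rangle+\frac\eta2\|g_t-g_{t+1}\|^2$, which is the stated bound. Finally, part 1 and summation by parts bound the sum in part 3 by $\eta L(b-1)\|g_0\|^2+\eta L\sum_t\|g_t\|^2$. Each of these two terms is at most $2LF$, by (1) and part 2. ∎

**Lemma A.2.** *For convex losses and $a\le t\le c$, the distance from $w^{(t)}$ to the segment $[w^{(a)},w^{(c)}]$ is at most $\frac12\eta(c-a)\sqrt{\|g_a\|^2-\|g_c\|^2}$.*

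*Proof.* Assume $g_a\ne0$, as otherwise the path is constant. Let $\Lambda=\eta\sum_{a\le s<c}\|g_s\|$ and $D=\|w^{(a)}-w^{(c)}\|$. Lemma A.1 and convexity give
$$\|g_c\|\Lambda\le f(w^{(a)})-f(w^{(c)})\le\|g_a\|D.$$
Since $\Lambda\le\eta(c-a)\|g_a\|$, we obtain $\Lambda^2-D^2\le\eta^2(c-a)^2(\|g_a\|^2-\|g_c\|^2)$.

Let $x,y$ be the distances from $w^{(t)}$ to $w^{(a)},w^{(c)}$. We may assume $0<x+y\le\Lambda$. The squared distance from $w^{(t)}$ to $(yw^{(a)}+xw^{(c)})/(x+y)$ equals $xy(1-D^2/(x+y)^2)$, which is at most $(\Lambda^2-D^2)/4$. ∎

**Lemma A.3.** *Let $h$ be convex and $L$-smooth. Let $u^{(t+1)}=u^{(t)}-\eta(\nabla h(u^{(t)})+\zeta^{(t)})$, with noise as in Section 3, and let $\bar u^{(t)}$ be the noiseless run from the same point. With probability at least $1-p$, we have $\max_{t\le T}\|u^{(t)}-\bar u^{(t)}\|^2\le F/(pL)$.*

*Proof.* The map $I-\eta\nabla h$ is nonexpansive. Hence $\|u^{(t)}-\bar u^{(t)}\|^2+(T-t)\eta^2\tilde\sigma^2$ is a nonnegative supermartingale with initial value at most $F/L$. The claim follows from its maximal inequality. ∎

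### A.3 A sharp maximal inequality

**Lemma A.4.** *Let $0=a_0\le\dots\le a_N\le1$, and let $x_1,\dots,x_N\ge0$ satisfy $\sum_kx_k\le5$ and $x_N\le1/N$. Suppose $Y_0=0$ and*
$$\|Y_k-Y_j\|_n^2\le a_k-a_j+x_k\qquad(0\le j<k\le N).$$
*Then $\frac1n\sum_i\max_k\|Y_{k,i}\|^2\le(\frac1\pi\ln N+\mathcal O(1))^2$.*

*Proof.* Extend $Y_k$ and $a_k$ to $k\in\mathbb Z$ by constants at both ends. Note that $\|Y_k\|_n^2\le6$. For $1\le h\le N$, telescoping gives
$$\sum_k\|Y_{k+h}-Y_k\|_n^2\le h+5+hx_N\le h+6.$$

Let $R_k=\min\{1,(k-N)_+/N\}\,Y_N$ and $Z_k=Y_k-R_k$. Then $Z$ is supported on $[1,2N]$, agrees with $Y$ for $k\le N$, and has $\sum_k\|Z_k\|_n^2\le12N$. Also, $\sum_k\|R_{k+h}-R_k\|_n^2\le6h^2/N$. Thus $E_h:=\sum_k\|Z_{k+h}-Z_k\|_n^2$ satisfies
$$E_h\le\big(\sqrt{h+6}+h\sqrt{6/N}\big)^2=h+\mathcal O(1+h^{3/2}N^{-1/2})\qquad(h\le N),$$
and $E_h\le48N$ for every $h$. Consequently,
$$\sum_{h\ge1}\frac{E_h}{h^2}+\frac1N\sum_k\|Z_k\|_n^2\le\ln N+\mathcal O(1).\tag{5}$$

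For $|\theta|\le\pi$, put
$$\chi(\theta)=\frac1N+\sum_{h\ge1}\frac{2-2\cos h\theta}{h^2}=\frac1N+\pi|\theta|-\frac{\theta^2}2.$$
Splitting the integral at $|\theta|=1/N$ gives $\frac1{2\pi}\int_{-\pi}^\pi\chi^{-1}\le\pi^{-2}\ln N+\mathcal O(1)$. Let $\widehat Z_i$ be the Fourier series with coefficients $Z_{k,i}$. Fourier inversion and Cauchy–Schwarz give
$$\max_k\|Z_{k,i}\|^2\le\Big(\frac1{2\pi}\int\chi^{-1}\Big)\Big(\frac1{2\pi}\int\chi\,\|\widehat Z_i\|^2\Big).$$
By Parseval's identity, the average over $i$ of the last factor is the left side of (5). ∎

### A.4 Normalization of the lower bounds

Each lower bound starts from a *base family* $\mathcal H$ of $n_0\le n$ nonnegative $L_0$-smooth losses with initial mean $F_0>0$. Replace each $h\in\mathcal H$ by $q=\lfloor n/n_0\rfloor$ copies of $(Lr^2/L_0)h(w/r)$, and fill the remaining places with zero losses. Choose $r$ so that $f(w^{(0)})=F$. In the variable $x=w/r$, a full-batch step is
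$$x\leftarrow x-\alpha\sum_{h\in\mathcal H}\nabla h(x),\qquad\alpha=\frac{q\eta L}{nL_0}\le\frac1{n_0L_0},\qquad\alpha T\ge\frac\tau{2n_0L_0},\tag{6}$$
with clipped gradients when clipping is used. Direct substitution shows the following.

- The ratios $\mathsf G^2/(LF)$ and $\mathsf V^2/(LF)$ equal those of the base family.
- A base gradient threshold $C_0$ corresponds to a level of at least $C_0^2/(L_0F_0)$.
- A base value threshold $V_0$ in (2) corresponds to a level of at least $2V_0/F_0$.
- The clipped fraction is at least half that of the base family.

We repeatedly use the convex, $1$-smooth, $1$-Lipschitz function $\ell(u)=\int_{-\infty}^u\min\{1,s_+\}\,ds$. It vanishes for $u\le0$ and equals $u-\frac12$ for $u\ge1$.

## Appendix B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Upper bound.** Put $t_k=(2^k-1)b$, so that $t_k\le T$ implies $k\le\log_2(1+\tau)$. Define
$$O_i^2=\sum_{t\ge0}(t+b)\|\nabla f_i(w^{(t+1)})-\nabla f_i(w^{(t)})\|^2.$$
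The block $[t_k,t_{k+1}]$ has $t_k+b$ steps. Cauchy–Schwarz and Lemma A.1 give
$$\max_{t_k\le t\le t_{k+1}}\|\nabla f_i(w^{(t)})-\nabla f_i(w^{(t_k)})\|\le O_i,\qquad\frac1n\sum_iO_i^2\le4LF.\tag{7}$$

For $k\ge1$, let $e_k=f(w^{(t_{k-1})})-f(w^{(t_k)})$, so $\sum_ke_k\le F$. By Lemma A.1, $\|g_{t_k}\|^2\le e_k/(\eta2^{k-1}b)$, and the path between $t_{k-1}$ and $t_k$ has length at most $\sqrt{\eta2^kb\,e_k}$. Let $X_k$ be $\|g_{t_k}\|$ times the path length up to time $t_k$. Then
$$\sum_kX_k\le\sum_k\sum_{j\le k}\sqrt{2^{1+j-k}e_je_k}\le\frac{\sqrt2\,F}{1-2^{-1/2}}\le5F.$$
Averaging (3) over the examples gives, for $j<k$,
$$\|G_{t_k}-G_{t_j}\|_n^2\le2L\big(f(w^{(t_j)})-f(w^{(t_k)})+X_k\big).\tag{8}$$

For each $i$, choose an index $k$ with $t_k\le T$ that maximizes $\|\nabla f_i(w^{(t_k)})-\nabla f_i(w^{(0)})\|$. Let $N-1$ be the number of distinct nonzero indices chosen, so $N\le1+\min\{n,\log_2(1+\tau)\}$. Append one later index with $X_k\le F/N$, which exists because $X_k\to0$.

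By (8), Lemma A.4 applies to $(G_{t_k}-G_0)/\sqrt{2LF}$ along this subsequence. Combining it with (7) and $\|G_0\|_n\le\sqrt{2LF}$ proves the upper bound.

**Lower bound.** Let $N=\min\{\lfloor n/2\rfloor,\lfloor\frac12\ln\tau\rfloor\}$. We may assume $N\ge3$, so that $4N^22^N\le\tau$. Take $U$ from (4), and set $\mu_j=2^{-j}/N$ and $z=U\mathbf 1$. Let $a_k$ be the rows of $A=U\operatorname{diag}(\sqrt{\mu_j})$. They satisfy $\|a_k\|^2\le1/(2N)$.

The base family, started at zero, is
$$h_k^\pm(x,y)=\tfrac12(\langle a_k,x\rangle\pm c_ky-z_k)^2,\qquad c_k^2=1-\|a_k\|^2.$$
It has $n_0=2N$, $L_0=1$ and $F_0=\frac12$. By symmetry, $y$ stays zero. The residual $r^{(t)}=z-Ax^{(t)}$ equals $U\big((1-2\alpha\mu_j)^t\big)_j$, and the gradient of $h_k^\pm$ has norm $|r^{(t)}_k|$.

Let $s_k=\lceil1/(2\alpha\mu_k)\rceil$. Then $1\le2\alpha\mu_ks_k\le2$, and $s_k\le T$ by (6). The difference $|(1-2\alpha\mu_j)^{s_k}-M_{kj}|$ is at most $\min\{1,2^{k-j+1}\}$ for $j\ge k$, and at most $\exp(-2^{k-j})$ for $j<k$. As a vector in $j$, it has norm at most $2$. By (4),
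$$\frac1N\sum_kr_k^{(s_k)}\ge\frac1\pi\ln N-2.\tag{9}$$
The root mean square of the peaks is at least this mean. ∎

### B.2 Proof of Theorem 4.2

**Upper bound.** Since $f_i\le nf\le nF$ along the path, $\mathsf V^2\le2LnF$. For the other bound, consider one block $[t_k,t_{k+1}]$. Lemma A.1, (1) and $\eta b\le2/L$ give
$$\eta2^kb\,\|g_{t_k}\|^2=\eta(t_k+b)\|g_{t_k}\|^2\le5F.$$

Fix an integer $m\ge1$. Both $t$ and $\|g_t\|^2$ are monotone. The block therefore splits into at most $2m$ integer intervals, on each of which they vary by at most $2^kb/m$ and $\|g_{t_k}\|^2/m$, respectively. By Lemma A.2, every iterate in such an interval $[a,c]$ is within
$$\Delta=2\sqrt{2^kF/L}\;m^{-3/2}$$
of the segment $[w^{(a)},w^{(c)}]$. Convexity and (7) give
$$f_i(w^{(t)})\le f_i(w^{(a)})+f_i(w^{(c)})+\big(\|\nabla f_i(w^{(t_k)})\|+O_i\big)\Delta.$$

There are at most $4m$ endpoints, each with mean loss at most $F$. The factor multiplying $\Delta$ has mean at most $4\sqrt{LF}$. Hence
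$$\frac1n\sum_i\max_{t_k\le t\le t_{k+1}}f_i(w^{(t)})\le4mF+8F\,2^{k/2}m^{-3/2}.$$
Take $m=\lceil2^{k/5}\rceil$ and sum over $k\le\log_2(1+\tau)$. This gives $\mathsf V^2=\mathcal O(LF\tau^{1/5})$.

**Lower bound.** We pass a large loss from one example to the next while keeping the sum of these losses fixed. Let $m\ge4$. The variables $z,x_0,\dots,x_{m-1}$ start at zero. Put $x_m=x_{m+1}=0$ and
$$u=z/\sqrt{2m},\qquad p_k=u-km-x_k\quad(0\le k<m),$$
$$y_0=m-x_0+x_1,\qquad y_k=x_{k-1}-2x_k+x_{k+1}\quad(1\le k\le m).$$
Note that $\sum_{k=0}^my_k=m$ identically. The base family has four groups of $m$ losses:

1. $m$ copies of $\ell(3-u/m^2)$;
2. $\ell(p_k)$ for $0\le k<m$;
3. $\ell(y_k+2)$ for $1\le k\le m$;
4. $m$ copies of $\ell(y_0+2)/m$.

These are convex generalized linear losses that are $6$-smooth and $\sqrt6$-Lipschitz. Their initial values are at most $5/2$, and $F_0\ge1$.

Let $\kappa=1/(2m^2)$. We claim that, while $u\le m^2$,
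$$p_k\le\kappa,\qquad x_k=(u-km)_+-(p_k)_+\qquad(0\le k<m).\tag{10}$$
This holds initially. Whenever it holds, $y_k$ is within $4\kappa$ of $(m-|u-km|)_+$. Groups 3 and 4 are then in the linear part of $\ell$, so their gradients sum to zero. The update is
$$x_k^+=x_k+\alpha(p_k)_+,\qquad u^+-u=\frac\alpha{2m}\Big(\frac1m-\sum_k(p_k)_+\Big)\in[\alpha\kappa/2,\ \alpha\kappa].$$
Therefore $p_k^+\le p_k-\alpha(p_k)_++\alpha\kappa\le\kappa$. Moreover, $x_k$ stays zero until $p_k$ becomes positive, and $p_k$ remains positive afterwards. This proves (10) by induction.

If $\tau>192m^5$, then $\alpha T>4m^4$ by (6), so $u$ crosses $[0,m^2]$ in steps of at most $\kappa$. For each $1\le k\le m$, some iterate thus has $y_k\ge m-5\kappa$, and there $\ell(y_k+2)>m$. A quarter of the base family reaches a value above $m$.

Taking $m=\Theta(\min\{n,\tau^{1/5}\})$ proves the bound. If no $m\ge4$ is admissible, constant losses suffice. ∎

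### B.3 Proof of Corollary 4.3

For $\omega\in[0,1]^n$, let $P_i(\omega)$ be the peak of $\|\nabla f_i\|$ along $T$ steps of gradient descent on $\frac1n\sum_j\omega_jf_j$. The continuous map
$$\omega\mapsto\big(1/\max\{1,2P_i(\omega)/C\}\big)_i$$
has a fixed point by Brouwer's theorem. There $\omega_iP_i\le C/2$, with equality whenever $\omega_i<1$. Theorem 4.1, applied to the losses $\omega_if_i$, bounds the fraction of such indices as claimed.

Now run unclipped SGD on these losses with the same noise vectors $\zeta^{(t)}$ as Algorithm 1. By Lemma A.3, with probability at least $1-p$ all its individual gradients have norm at most $C/2+\sqrt{LF/p}\le C$. On this event the two runs coincide, by induction on $t$. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Upper bound.** Let $f_i=\psi_i(\langle a_i,\cdot\rangle)$, where we may assume $a_i\ne0$. Following Song et al. (2021), define $\tilde f_i$ by replacing $\psi_i$ with
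$$\tilde\psi_i(s)=\inf_r\big\{\psi_i(r)+C|s-r|/\|a_i\|\big\}.$$
Its derivative is $\psi_i'$ truncated at $\pm C/\|a_i\|$. Thus $\tilde f_i$ is convex and $L$-smooth, $0\le\tilde f_i\le f_i$, and $\nabla\tilde f_i=\tilde g_i$.

A clipped example has $\|\nabla\tilde f_i\|=C$. So $C\sqrt\Gamma$ is at most the root-mean-square peak gradient of SGD on the losses $\tilde f_i$. Theorem 4.1 and Lemma A.3 give the bound.

**Hard instance for GC.** Use the family of Section B.1, and put $P_k=\max_{t\le T}|r_k^{(t)}|\le\sqrt N$. By (9), the mean of $P_k$ is at least $\frac1\pi\ln N-2$. By Theorem 4.1 for these $2N$ losses, its mean square is at most $(\frac1\pi\ln N+\mathcal O(1))^2$. Its variance is therefore $\mathcal O(\ln N)$. For large $N$, at least half of the indices have $P_k>2C_0$, where $C_0=\frac1{4\pi}\ln N\ge1$.

Clipping $h_k^\pm$ at $C_0$ truncates $r_k$ at $\rho_k=C_0/\sqrt{\|a_k\|^2+c_k^2}$. By decreasing $c_k$, we can give $\rho_k$ any value in $I=[C_0,\sqrt{2N}]$ without changing the unclipped path. Let $P_k(\rho)$ be the peak residual of the clipped run. For $\varepsilon>0$, Brouwer's theorem gives $\rho\in I^N$ such that each $\rho_k$ is the projection of $P_k(\rho)-\varepsilon$ onto $I$.

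As long as all residuals are at most $\sqrt{2N}$ in absolute value, truncation changes each by at most $\varepsilon$. For small $\varepsilon$, induction on $t$ therefore keeps the residual vector within $T\sqrt N\varepsilon$ of the unclipped one. Each index with $P_k>2C_0$ then has $\rho_k=P_k(\rho)-\varepsilon$, so its two losses are clipped. The level is at least $2C_0^2$.

**Hard instance for VC.** Use the family of Section B.2 with $V_0=m$, and replace each $h$ by
$$\phi_m^{-1}\circ h=h+(h-m)_+^2/(4m).$$
These losses are convex and generalized linear. They remain $6$-smooth because $h$ is affine wherever $h\ge m$, and their initial values are unchanged. Value clipping reproduces the path of Section B.2 exactly and clips all of group 3. The level is $\Omega(m)$. ∎

### C.2 Proof of Theorem 5.2

**Upper bound.** Put $K=3/p$. By Doob's inequality, with probability at least $1-1/K$,
$$\max_{t\le T}\Big\|\eta\sum_{s<t}\zeta^{(s)}\Big\|\le\sqrt{KF/L}.\tag{11}$$
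Smoothness and Assumption 3.1 give the following bound, with the right side evaluated at $w^{(t)}$:
$$\mathbb E_t f(w^{(t+1)})\le f-\frac\eta2\|\nabla f\|^2+\frac\eta2\|v-\nabla f\|^2+\frac F{2T}.\tag{12}$$

Let $\theta$ be the first time that $f>KF$, or $T$ if there is no earlier such time. We bound the bias $v-\nabla f$ before time $\theta$.

- If $\mu=n$, then (1) shows that nothing is clipped while $f\le KF$, so the bias is zero.
- If $\mu=\tau$, the inequality $(x-C)_+\le x^2/(4C)$ gives $\|v-\nabla f\|\le KLF/(2C)$.

In both cases $\eta T\|v-\nabla f\|^2\le F/4$. Summing (12) gives
$$\mathbb E\Big[f(w^{(\theta)})+\frac\eta2\sum_{t<\theta}\|\nabla f(w^{(t)})\|^2\Big]\le2F.$$

With probability at least $1-p$, the bracket is at most $KF$ and (11) holds. Then $f\le KF$ throughout the run, which finishes the case $\mu=n$. If $\mu=\tau$, we also have $\eta\sum_{t<T}\|v(w^{(t)})\|^2\le5KF$. Hence
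$$L\|w^{(t)}-w^{(0)}\|\le4\sqrt{K\tau LF}\le C/2.$$
Every clipped example thus has $\|\nabla f_i(w^{(0)})\|>C/2$. By (1), their fraction is at most $8LF/C^2$.

**Lower bound.** *Construction.* Fix $J\ge1$, and set
$$g=2^J,\qquad m_k=2g^k,\qquad\delta_k=20^{J-k}(10^6g)^2\qquad(0\le k\le J).$$
The variables $x_0,\dots,x_J,y$ start at zero. Write $s_k=x_k/\delta_k$ and $s_{-1}\equiv6$. Generation $k$ consists of $m_k$ losses, half with each sign:
$$\delta_k\Big[\ell\big(s_{k-1}-2-10s_k\pm y/\sqrt{\delta_k}\big)+\ell\big(s_{k-1}-4-\tfrac{s_k}{10}\big)+\tfrac1{10}\ell(s_k-7)\Big].$$
These losses are nonnegative, convex and $2$-smooth. Only the two losses of generation $0$ are initially nonzero, and $F_0=10\delta_0/n_0$. We clip at $C_0=1$.

At $y=0$, let $P_k,Q_k,R_k\in[0,1]$ be the values of $\ell'$ in the three terms. Both signs have the same clipping factor $\omega_k\in(0,1]$, so $y$ stays zero. The $y$-derivative has size $\sqrt{\delta_k}P_k$, which gives
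$$\omega_kP_k\le\delta_k^{-1/2}\le1/(10^6g).\tag{13}$$
Each gradient has norm at most $2\sqrt{\delta_k}$, so $\omega_k\ge1/(2\sqrt{\delta_k})$. The update is $s_k^+=s_k+A_k-D_k$, where
$$A_k=\frac{\alpha m_k\omega_k}{\delta_k}\Big(10P_k+\frac{Q_k-R_k}{10}\Big),\qquad D_k=\frac{\alpha m_{k+1}\omega_{k+1}}{20\delta_k}(P_{k+1}+Q_{k+1}),\qquad D_J=0.$$

*Basic properties.* Every step changes $s_k$ by at most $1/100$, and $A_k\ge0$ when $s_k\le7$. By induction on time, all $s_k$ stay in $[0,9]$. Indeed, $s_k\le2$ implies $D_k=0$, while $s_k\ge8$ implies $P_k=0$, $R_k=1$ and $A_k\le0$. Until $s_k$ first exceeds $2$, all later coordinates remain zero. Comparing the two formulas also gives
$$D_{k-1}\le A_k/40\qquad\text{if }k\ge1\text{ and }s_k\le7.\tag{14}$$

*Propagation.* Let $T_k$ be the first time that $s_k\ge6$, with $T_{-1}=0$. We prove by induction on $k<J$ that
$$\alpha(T_k-T_{k-1})\le130\,\delta_k^{3/2},\qquad s_{k+1}\le1/10\text{ up to time }T_k.\tag{15}$$
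At time $T_{k-1}$ we have $s_{k-1}\ge6$, $s_k\le1/10$ and $s_{k+1}=0$. We show that the conditions
$$s_{k-1}\ge5.6,\qquad s_{k+1}\le1/10\tag{16}$$
persist until time $T_k$.

Suppose they have held so far and $s_k<6$. Then $Q_k=1$ and $R_k=0$, so $A_k\ge\alpha/(10\delta_k^{3/2})$. We claim also that
$$D_k\le A_k/2,\qquad A_{k+1}\le A_k/400.\tag{17}$$
If $s_k\le2$, both left sides vanish. If $s_k>2$, then $P_k=0$, generation $k$ is unclipped, and $A_k=\alpha m_k/(10\delta_k)$. Condition (16) gives $Q_{k+1}\le P_{k+1}$. By (13), $D_k\le10^{-6}A_k$ and $A_{k+1}\le2200\cdot10^{-6}A_k$, which proves (17).

Since $s_k$ is below $6.01$ after the current step, (17) shows that the sum of $A_k$ since time $T_{k-1}$ is less than $13$. Hence $s_{k+1}\le13/400$ after the step. For $k\ge1$, (14) bounds the sum of $D_{k-1}$ by $13/40$. The term $A_{k-1}$ can be negative only when $s_{k-1}>7$, and such a step ends above $6$. Thus $s_{k-1}\ge6-13/40>5.6$. So (16) persists, and the lower bound on $A_k$ gives (15).

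*Conclusion.* Generation $0$ is clipped initially. At time $T_k$ we have $P_{k+1}=1$, so generation $k+1$ is clipped. Every base example is therefore clipped provided $\alpha T\ge140\delta_0^{3/2}$.

We have $n_0=\Theta(2^{J^2})$ and $\delta_0=2^{\mathcal O(J)}$. By (6), we may take $J=\lfloor\sqrt{\log_2\mu}\rfloor-c$ for a sufficiently large absolute integer $c$. The level is at least $n_0/(20\delta_0)=\mu\,e^{-\mathcal O(\sqrt{\ln\mu})}$. ∎

### C.3 Proof of Theorem 5.3

**Upper bound.** Let $\Phi=\frac1n\sum_i\phi_V\circ f_i$, so $v=\nabla\Phi$ and $\Phi(w^{(0)})\le F$. Since $\phi_V$ is concave with derivative in $[0,1]$,
$$\Phi(w')\le\Phi(w)+\langle v(w),w'-w\rangle+\tfrac L2\|w'-w\|^2.$$
Thus (12) holds for $\Phi$ with no bias term. Let $K=3/p$. The stopping argument of Section C.2 shows that, with probability at least $1-p$, (11) holds and
$$\max_{t\le T}\Phi(w^{(t)})\le KF,\qquad\eta\sum_{t<T}\|v(w^{(t)})\|\le\sqrt{2K\tau F/L}.$$

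We may assume $C^2\ge64KLF\mu$, since otherwise the claim is trivial. If $\mu=n$, then $\phi_V(f_i)\le nKF\le V$ throughout, and nothing is clipped.

If $\mu=\tau^{1/3}$, split the times into at most $m=\lceil\mu\rceil$ intervals by dividing the range of $\eta\sum_{s<t}\|v(w^{(s)})\|$ equally. Each iterate is within
$$\sqrt{2K\tau F/L}\,/m+2\sqrt{KF/L}\le4\sqrt{K\mu F/L}\le C/(2L)$$
of the first iterate of its interval. Since $S_i$ is $L$-Lipschitz, every clipped example has $\phi_V(f_i)>V/4$ at one of these first iterates. Therefore $\Gamma\le4mKF/V\le16KLF\mu/C^2$.

**Lower bound.** We prescribe a long path on a sphere, and use the concavity of $\phi_1$ to realize it with convex losses. Take $V_0=1$, a large integer $k$, and $S=2^{k-1}$. Define
$$\gamma(s)=\big(\cos(2^{-j}s),\ \sin(2^{-j}s)\big)_{j=0}^{k-1}\in[-1,1]^{2k}.$$
Then $\|\gamma\|^2=k$, $\|\gamma''\|\le2$, and $\|\gamma'\|^2$ is a constant $\nu\in[1,4/3]$. For $s,s'\in[0,S]$,
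$$\|\gamma(s)-\gamma(s')\|\ge0.9\min\{1,|s-s'|\}.\tag{18}$$
To see this, use the pair $j=0$ if $|s-s'|\le1$, and the pair $j=\lfloor\log_2|s-s'|\rfloor$ otherwise.

Put $s_t=t\alpha/S$ and $x_t=\gamma(s_t)$. For $0\le t\le S^2/\alpha$, prescribe values and gradients
$$W_t=-\nu s_t/S,\qquad D_t=(x_t-x_{t+1})/\alpha=-\gamma'(s_t)/S+\mathcal O(\alpha/S^2).$$
Call such data *$\Lambda$-regular* if, for all $t,u$,
$$\|D_u-D_t\|\le\Lambda\|x_u-x_t\|,\qquad|W_u-W_t-\langle D_t,x_u-x_t\rangle|\le\Lambda\|x_u-x_t\|^2.$$
Our data are $\mathcal O(1)$-regular. For $0<|s_u-s_t|\le1$, this follows from Taylor's formula, (18) and $|s_u-s_t|\ge\alpha/S$. For larger separations, both left sides are $\mathcal O(1)$, and (18) applies again.

The base family has three groups.

*Group 1.* For $j=1,\dots,S$, take the $25k$-smooth loss $\ell(2-5k+5\langle\gamma(j),x\rangle)$. At $\gamma(s)$ it equals $\ell(2-\frac52\|\gamma(s)-\gamma(j)\|^2)$. It exceeds $1$ at the $x_t$ with $s_t$ nearest to $j$, and it vanishes together with its gradient when $|s-j|\ge1$. Let $P$ be the sum of these losses after composition with $\phi_1$. At most four terms matter at any pair of path points, so the data of $P$ are $\mathcal O(k)$-regular.

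*Group 2.* For every coordinate vector $e$ and each sign, take $c_1k$ copies of $\ell(3\pm\langle e,x\rangle)$. On the cube $[-1,1]^{2k}$, composition with $\phi_1$ gives $2\sqrt{5/2\pm\langle e,x\rangle}-1$. The sum $Q$ of these compositions satisfies
$$-c_1kI\preceq\nabla^2Q\preceq-(c_1k/7)I$$
on the cube.

*Group 3.* Define
$$H_t=W_t-P(x_t)-Q(x_t)-\tfrac12\|x_t\|^2,\qquad E_t=D_t-\nabla P(x_t)-\nabla Q(x_t)-x_t.$$
For a sufficiently large absolute integer $c_1$,
$$H_u-H_t-\langle E_t,x_u-x_t\rangle\ge k\|x_u-x_t\|^2,\qquad\|E_u-E_t\|\le\mathcal O(k)\|x_u-x_t\|.$$
By the converse to (3), a convex $\mathcal O(k)$-smooth function $H$ interpolates these data. Let $\widetilde H$ be $H+\frac12\|\cdot\|^2$ minus its minimum value. Strong convexity gives
$$0\le\widetilde H(x_t)\le\tfrac12\|E_t+x_t\|^2\le c_2k^3$$
for an absolute integer $c_2$. Group 3 consists of $c_2k^3$ copies of $\widetilde H/(c_2k^3)$, none of which is clipped at any $x_t$.

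The value-clipped gradients at $x_t$ sum to $\nabla P+\nabla Q+\nabla\widetilde H=D_t$. The run started at $x_0$ therefore follows the prescribed path, and it clips all of group 1 if $\alpha T\ge S^2$.

For large $k$ we have $n_0=S+\mathcal O(k^3)\le2S$, $L_0=\mathcal O(k)$ and $F_0=\mathcal O(k^3/S)$. The numbers $n_0$ and $L_0$ can be fixed independently of $\alpha$, so the use of (6) is not circular. It suffices to have $n\ge2S$ and $\tau\ge c_3kS^3$ for an absolute constant $c_3$. Choosing $S=\Theta(\mu/\ln\mu)$ gives $\Gamma\ge1/4$ at level $\Omega(\mu/\ln^4\mu)$. ∎
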